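# Sampling Thresholds for Extended Dynamic Mode Decomposition: Discontinuous Elements and Stochastic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Dynamic Mode Decomposition (EDMD) converges to a Galerkin method when the dictionary is fixed and the number $M$ of snapshot pairs grows. We ask how fast a dictionary of discontinuous spectral elements can be refined along with the data. The data are independent, uniformly sampled pairs from a Markov process on a cube with a continuous, positive transition density. EDMD uses the exact pseudoinverse, and the number $m$ of snapshots per box satisfies $m\to\infty$ and $m=o(M)$. For uniform or adaptively subdivided boxes and any degree $p\ge1$, the eigenvalues converge to those of the stochastic Koopman operator only if $m\gg\log M/\log\log M$. For linear elements in any dimension, and for every degree $p\geq 1$ in one dimension, this condition is also sufficient, and we find the exact outer radius of the erroneous eigenvalues that appear when it fails. In these cases, if $m\ll\log M/\log\log M$, the spectral radius tends to a constant greater than one that does not depend on the process. For linear elements on an interval the constant is $1+\frac16\log3$. We also construct a redundant dictionary for which convergence holds if and only if $\log m\gg\sqrt{\log M}$. On uniform or subdivided boxes, a small fixed truncation of the singular values in each box removes the threshold.

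## 1. Introduction

Any method that approximates an operator from data must decide how much resolution the data can support. For EDMD, introduced by Williams, Kevrekidis, and Rowley [1], this decision is the choice of a dictionary. One of their proposals, used in both of their stochastic examples, is to cover state space with boxes and place Legendre polynomials on each box. Following [2], they suggest splitting boxes until none holds more than a prescribed number of points. Small boxes improve the approximation space but degrade the quadrature. The convergence theorem in [1] holds for a fixed dictionary, so it does not say how many points a box needs.

Later work has given sufficient conditions. Limits in which the amount of data grows first are treated in [3, 4], and finite-data bounds for the EDMD matrix are given in [5, 6, 7]. The weakest sample condition we know of in such bounds is $M\gtrsim K\log K$ for $K$ dictionary elements [7], as in least squares approximation [8]. For box dictionaries this is the coupon collector threshold, below which the Gram matrix is singular [9]. Eigenvalue estimates are available for regularized kernel estimators [10], and sampling errors in the spectrum of a fixed dictionary can be assessed with the method of [11]. The impossibility theorems of [12] concern adversarially chosen deterministic systems. None of these results determines when the *eigenvalues* of the method in [1] converge for an ordinary diffusion.

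In this manuscript, we answer that question for uniformly sampled Markov processes with a continuous, positive transition density, when EDMD is computed with the exact pseudoinverse. The condition $M/K\to\infty$ is not enough. For every such process and every degree $p\ge1$, convergence on uniform or subdivided boxes requires
$$M\gg K\,\frac{\log K}{\log\log K}.$$
If the elements are linear or the state space is an interval, this condition is also sufficient. The eigenvalues then converge even in a range where the Gram matrix is singular. In the same cases we locate the outermost erroneous eigenvalues exactly, and they can lie outside the unit circle.

The errors come from rare boxes that contain exactly as many snapshots as basis functions. It is known that such boxes give piecewise polynomial regression heavy tails [13]. We show that, although their total volume tends to zero, they can control the leading eigenvalues.

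Our convergence proof studies the polynomial $\det(\mathbf I-z\mathbf K)$. This approach is due to Bordenave, Chafaï, and García-Zelada [14] and was adapted to sparse matrices by Coste [15]. For sparse directed graphs with bounded weights, leading eigenvalues are detectable even at bounded degree [16]; see also [17] on the spectral edge. The weights here are dependent and have infinite mean. We combine fractional and second moments, an idea familiar from directed polymers with complex weights [18]. Our lower bound averages Jensen's formula over one snapshot, in the spirit of Cartan's identity [19].

In Sec. 2 we define the method and state the results. Sec. 3 collects estimates for individual boxes. The lower bound is proved in Sec. 4 and convergence in Sec. 5. Sec. 6 gives two examples, and Sec. 7 discusses what remains open.

## 2. EDMD with Discontinuous Spectral Elements

We describe the process in Sec. 2.1, the dictionaries in Sec. 2.2, and the limiting spectrum in Sec. 2.3. Throughout, "w.h.p." means with probability tending to one. The positive constants $c,C$ do not depend on $M$ or $m$ and may change from line to line.

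### 2.1 The Stochastic Koopman Operator and the Data

Let $\Omega=[0,1]^N$, and consider a Markov process on $\Omega$ whose transition density $q$ is continuous and satisfies $0<q_0\le q\le q_1$. Its stochastic Koopman operator,
$$(\mathcal K\phi)(x)=\int_\Omega q(x,y)\phi(y)\,dy,$$
is compact on $L^2(\Omega)$ and has spectral radius one. By classical Fredholm theory [20],
$$D_\infty(z)=1+\sum_{k\ge1}\frac{(-z)^k}{k!}\int_{\Omega^k}\det\big[q(y^a,y^b)\big]_{a,b=1}^k\,dy^1\cdots dy^k \tag{1}$$
is entire, and its zeros are the reciprocals of the nonzero eigenvalues of $\mathcal K$, with algebraic multiplicity.

The data are independent pairs $(x_i,y_i)$, $i=1,\dots,M$, where $x_i$ is uniform on $\Omega$ and $y_i$ has conditional density $q(x_i,\cdot)$. Let the rows of $\Psi_X$ and $\Psi_Y$ contain the dictionary evaluated at the $x_i$ and the $y_i$. The EDMD matrix of [1] is
$$\mathbf K=(\Psi_X^T\Psi_X)^+\Psi_X^T\Psi_Y=\Psi_X^+\Psi_Y,$$
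where $+$ denotes the Moore–Penrose pseudoinverse.

### 2.2 The Choice of the Boxes

Fix $p\ge1$. Let $V$ be the space of real polynomials on the unit cube of total degree at most $p$, or of degree at most $p$ in each variable. Put $n=\dim V$ and fix a basis $\psi=(\psi_1,\dots,\psi_n)$, such as Legendre polynomials. Let $\kappa$ be the kernel of the $L^2$ projection onto $V$. The mean of its Lebesgue function is
$$\Lambda=\iint|\kappa(\zeta,\xi)|\,d\xi\,d\zeta. \tag{2}$$
We have $\Lambda>1$. Indeed, $\int\kappa(\zeta,\xi)\,d\xi=1$ for every $\zeta$, while $\kappa(0,\cdot)$ is orthogonal to the first coordinate function. Hence $\kappa$ is negative somewhere.

We consider three dictionaries. In the first two, each box carries a rescaled copy of $\psi$, extended by zero.

* **(U) Uniform boxes.** Divide $\Omega$ into $Q^N$ equal cubes, and put $m=M/Q^N$.
* **(S) Subdivided boxes.** Starting from $\Omega$, split a cube into $2^N$ equal cubes whenever it contains more than $m$ of the $x_i$. This is the rule of [1], except that only the initial points are counted.
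* **(R) A redundant dictionary.** Here $N=p=1$. Embed $\Omega$ in the unit square by $s\mapsto(s,a_*s)$, where $a_*=(\sqrt5-1)/2$. Divide the square into $Q^2$ equal squares, each carrying the constant function and its two local coordinates. Put $m=M/Q$. By the *boxes* we mean the intervals that these squares cut out of $\Omega$.

All limits are taken along sequences with $m\to\infty$ and $m/M\to0$. Table 1 defines the parameter $\gamma_M$ that governs the spectrum.

**Table 1.** The sampling parameter for each dictionary.

| Dictionary | $\gamma_M$ | Equivalent form of $\gamma_M\to\infty$ |
|---|---|---|
| (U) | $m\log m/\log M$ | $m\gg\log M/\log\log M$ |
| (S) | $I_M\,m\log m/\log M$ | $m\gg\log M/\log\log M$ |
| (R) | $2(\log m)^2/\log M$ | $\log m\gg\sqrt{\log M}$ |

In the second row, with $\nu=1-2^{-N}$,
$$I_M=\min_{j\in\mathbb Z}I(2^{Nj}M/m),\qquad I(s)=\begin{cases}s-1-\log(\nu s),&\nu s\le1,\\(1-\nu)s,&\nu s\ge1.\end{cases} \tag{3}$$
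The factor $I_M$ lies between two positive constants that depend only on $N$.

### 2.3 The Limiting Spectrum

**Theorem 1.** *Consider the data of Sec. 2.1 and one of the dictionaries of Sec. 2.2. Suppose that $\gamma_M\to\gamma\in[0,\infty]$, and put*
$$r=\Lambda e^{-\gamma},\qquad L=\frac{\log M}{\log m}.$$

*(a) If $0<\theta<r$, then $L\to\infty$ and, w.h.p., the eigenvalues $\mu_j$ of $\mathbf K$ satisfy*
$$J(\theta):=\sum_j\log^+\frac{|\mu_j|}{\theta}\ \ge\ cL.$$

*(b) If $N=1$ or $p=1$, then $\det(\mathbf I-z\mathbf K)\to D_\infty(z)$ in probability, uniformly on compact subsets of $\{|z|<1/r\}$, where $1/0=\infty$.*

We say that EDMD is *consistent above $r$* if the following holds for every $\theta>r$ that is not the modulus of an eigenvalue of $\mathcal K$: the eigenvalues of $\mathbf K$ in $\{|\mu|>\theta\}$ converge in probability, with multiplicity, to those of $\mathcal K$. We call it *consistent* if it is consistent above $0$.

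**Corollary 2.** *For the same data and dictionaries, consistency requires $\gamma_M\to\infty$. If $N=1$ or $p=1$, this condition is also sufficient. In that case, whenever $\gamma_M\to\gamma$:*

1. *EDMD is consistent above $r$.*
2. *If $r>0$, every annulus $\big||\mu|-r\big|<\eta$ contains at least $c_\eta L$ eigenvalues of $\mathbf K$, w.h.p.*
3. *The spectral radius of $\mathbf K$ tends to $\max(1,r)$ in probability.*

*Proof.* Consistency makes $J(\theta)$ bounded in probability. This contradicts (a) along any subsequence on which $\gamma_M$ has a finite limit. Statement 1, and hence sufficiency, follows from (b) and Hurwitz's theorem. It shows that the spectral radius and the number of eigenvalues of modulus at least $r+\eta$ are bounded w.h.p. Statement 2 then follows from (a), and statement 3 from the first two. ∎

The theorem also applies to a fixed cap in (S), in the following sense. Let $N=1$ or $p=1$, and let $\eta>0$. For every sufficiently large fixed $m$, and then all sufficiently large $M$, the spectral radius is within $\eta$ of $\Lambda$ with probability at least $1-\eta$. Otherwise a diagonal sequence with $m\to\infty$ and $\gamma_M\to0$ would contradict Corollary 2.

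In [1], a truncated singular value decomposition is suggested as a way to make the least squares solution unique. The boxes responsible for Theorem 1(a) already have unique solutions, but a suitable truncation still repairs them.

**Theorem 3.** *Consider the data of Sec. 2.1 with (U) or (S), any $N$, and any $p\ge0$. Fix $\tau>0$ below the least eigenvalue of $\int\psi^T\psi$. In each box holding $\ell$ of the $x_i$, discard the eigenvalues of the corresponding block of $\Psi_X^T\Psi_X$ that are smaller than $\tau\ell$. The resulting method is consistent whenever $m\to\infty$ and $m/M\to0$.*

For $p=0$ nothing is discarded, so this includes Ulam's method.

## 3. Least Squares on Individual Boxes

In this section we rewrite EDMD as a weighted graph on the snapshots. We then estimate how often poorly filled boxes occur and how large their weights are.

### 3.1 EDMD as a Weighted Graph

Let $\mathcal B$ be the set of boxes. Write $|B|$ for the volume of $B$, $\ell_B$ for the number of $x_i$ in it, and $B(j)$ for the box containing $x_j$. The *design* consists of $\mathcal B$ and the map $j\mapsto B(j)$. Given the design, the local coordinates $\xi_j\in[0,1]^N$ of the $x_j$ are independent and uniform. This holds for (S) too, because the splitting decisions depend only on which final box each point occupies.

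Let $\Psi_B$ have rows $\psi(\xi_j)$ for $x_j\in B$. For $y\in B$ with local coordinate $\zeta$, put
$$(w_j(y))_{x_j\in B}=\psi(\zeta)\Psi_B^+,$$
and extend $w_j$ by zero outside $B(j)$. Then $\mathbf T=\Psi_Y\Psi_X^+$ has entries $T_{ij}=w_j(y_i)$, and
$$D(z):=\det(\mathbf I-z\mathbf K)=\det(\mathbf I-z\mathbf T)=\sum_{k\ge0}(-z)^k\sum_{|S|=k}\det\mathbf T_S. \tag{4}$$
Here $\mathbf T_S$ is the principal submatrix indexed by $S$. Given the $x_i$, *the rows of $\mathbf T$ are independent*.

If $\ell_B\ge n$, then $\Psi_B$ almost surely has full column rank, and on $B$ we have
$$\sum_{x_j\in B}f(\xi_j)w_j=f\qquad(f\in V). \tag{5}$$

Dictionary (R) fits the same description. When $\ell_B\ge2$, the fitted function on the segment is the unique least squares affine function, so $w_j$ is as above. When $\ell_B=1$, the three ambient functions give a different affine $w_j$, bounded by an absolute constant. That bound is all we will need for such boxes.

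### 3.2 Occupancy of the Boxes

Define
$$Z(u)=\sum_B|B|u^{\ell_B},\qquad v_n=\sum_{\ell_B=n}|B|.$$
The following binomial estimates are proved in Appendix A.

**Lemma 4.** *For each of the three dictionaries:*

*(i) $\sum_B|B|\ell_B\le m$, and w.h.p. $\max_B(M|B|+\ell_B)\le C(m+\log M)$.*

*(ii) The quantities $(m/M)\,\#\mathcal B$ and $\sum_B|B|(M|B|+m)/(1+\ell_B)$ are bounded in probability.*

*(iii) If $\gamma'=0$ or $0<\gamma'<\gamma$, there is $u\in(0,1)$ such that $Z(u)\le\min(1/m,e^{-\gamma'L})$ w.h.p.*

*(iv) If $\gamma<\infty$, then $L\ge c\sqrt{\log M}$, and $v_n\ge e^{-(\gamma+o(1))L}$ w.h.p.*

By (i), the diameters of the boxes tend to zero. By (iii), so does the total volume of boxes holding fewer than any fixed number of points.

### 3.3 Regular and Irregular Boxes

Fix $\tau>0$ below the least eigenvalue of $\int\psi^T\psi$. A box is *regular* if $\ell_B\ge n$ and $\Psi_B^T\Psi_B\succeq\tau\ell_B\mathbf I$, and *irregular* otherwise. In a regular box,
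$$\|w_j\|_\infty\le C/\ell_B. \tag{6}$$

As $\ell_B\to\infty$, the law of large numbers shows that $B$ is regular with probability tending to one and that $\ell_Bw_j=\kappa(\cdot,\xi_j)+o(1)$ uniformly. The mean of $\sum_j|w_j|$ over $B$ therefore tends to $\Lambda$ in probability.

Fix $\ell_0$, and let $\mathcal R$ index the snapshots in regular boxes with $\ell_B\ge\ell_0$. These boxes have total volume tending to one. By (6), bounded convergence, and the uniform continuity of $q$,
$$\sup_x\Big|\int q(x,y)\sum_{j\in\mathcal R}|w_j(y)|\,dy-\Lambda\Big|\to0\quad\text{in probability}. \tag{7}$$

For irregular boxes we use an elementary inequality. If $f\not\equiv0$ is a complex affine function on $[0,1]$, then
$$\big|\{t:|f(t)|\le s\|f\|_\infty\}\big|\le4s. \tag{8}$$
Indeed, if $s\le1/2$ and this set is nonempty, the slope of $f$ has modulus at least $\|f\|_\infty/2$.

**Lemma 5.** *Consider one box with $\ell$ independent uniform points.*

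*(i) If $\ell=n$, then $\mathbb P(\|w_1\|_\infty\ge W)\ge c/W$ for all $W\ge1$.*

*(ii) Suppose $N=1$ or $p=1$. For each $u\in(0,1)$ and all sufficiently small $\tau$, there is $C$ such that*
$$\mathbb E\Big[\mathbf 1_{\rm irregular}\sum_j\|w_j\|_\infty^{1-\delta}\Big]\le C\delta^{-Np}u^\ell\qquad(\ell\ge1,\ 0<\delta\le\tfrac12).$$

*Proof.* (i) Let $\omega(\xi)$ be the determinant with rows $\psi(\xi),\psi(\xi_2),\dots,\psi(\xi_n)$, so that $w_1=\omega/\omega(\xi_1)$. As a polynomial in all $n\ge2$ points, this determinant is nonzero and antisymmetric, so it takes both signs. Pass between two generic configurations of opposite sign by replacing one point at a time. After relabeling, this gives $\xi_2,\dots,\xi_n$ for which $\omega$ takes both signs.

By continuity, there are two fixed balls of equal radius on which $\omega\ge c$ and $\omega\le-c$, for all $(\xi_2,\dots,\xi_n)$ in an open set. Each segment joining corresponding points of the balls contains a zero of $\omega$, and $\omega$ is uniformly Lipschitz. Hence $\{|\omega|\le c/W\}$ has measure at least $c'/W$. If $\xi_1$ lies in this set, then $\|w_1\|_\infty\ge W$.

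(ii) Put $\alpha=1-\delta$. By (8), $\int_0^1|f|^{-\alpha}\le(4/\delta)\|f\|_\infty^{-\alpha}$ for affine $f$.

First let $\ell=n$. If $N=1$, Lagrange's formula gives $\|w_1\|_\infty\le\prod_{i>1}|\xi_1-\xi_i|^{-1}$. The $p$ factors are independent given $\xi_1$, so $\mathbb E\|w_1\|_\infty^\alpha\le(2/\delta)^p$.

If $p=1$, then $\omega$ is affine in each variable. Integrate one variable at a time, and each time bound the supremum from below by the value at the corresponding coordinate of a maximizer of $|\omega|$. This gives $\int|\omega|^{-\alpha}\le(4/\delta)^N\|\omega\|_\infty^{-\alpha}$, so $\mathbb E\|w_1\|_\infty^\alpha\le(4/\delta)^N$. In both cases the square matrix $\Psi_0$ built from $n$ points satisfies
$$\mathbb E\|\Psi_0^{-1}\|^\alpha\le C\delta^{-Np}.$$

For general $\ell$, build $\Psi_0$ from the first $n$ points, adding independent points if $\ell<n$. Adding rows to a square matrix, or deleting rows from it, cannot decrease its least singular value. Thus $\|w_j\|_\infty\le C\|\Psi_0^{-1}\|$, which settles the case $\ell<2n$.

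If $\ell\ge2n$, the remaining points contain $g\ge\ell/(3n)$ disjoint groups of $n$ points. Let $\pi_\tau$ be the probability that the matrix of one group has squared least singular value below $6n\tau$. Then $\pi_\tau\to0$ as $\tau\to0$. In an irregular box, more than half of the groups have this property. That event is independent of $\Psi_0$ and has probability at most $(4\pi_\tau)^{g/2}\le(u/2)^\ell$ for small $\tau$. Summing over $j$ costs a factor $\ell\le2^\ell$. ∎

## 4. Erroneous Eigenvalues

In this section we prove Theorem 1(a). Draw an edge $i\to j$ when $y_i\in B(j)$. We will find cycles of length close to $L$ that pass through a box with exactly $n$ points and have a large product of weights. One large term in a determinant does not by itself force large eigenvalues, so we begin with a tool that excludes cancellation.

### 4.1 Averaging Jensen's Formula

Write $\operatorname{osc}f=\max f-\min f$.

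**Lemma 6.** *Let $P(z,\zeta)=1+\sum_{j\ge1}f_j(\zeta)z^j$ be a polynomial in $z$ with all $f_j\in V$. Suppose that $f_1,\dots,f_{k-1}$ are constant and $\operatorname{osc}f_k=h>0$. Let $J_\zeta$ be the mean of $\log|P(z,\zeta)|$ over $|z|=R$. Then, for $t>0$,*
$$\big|\{\zeta:J_\zeta\le\log(hR^k/2)-t\}\big|\le C/t,$$
*where $C$ depends only on $N$ and $p$.*

*Proof.* Let $J^*$ be the mean of $\log\max_\zeta|P(z,\zeta)|$ over the circle. For suitable $\zeta,\zeta'$,
$$P(z,\zeta)-P(z,\zeta')=hz^k+O(z^{k+1}).$$
Jensen's formula applied to this difference gives $J^*\ge\log(hR^k/2)$.

Any nonzero complex polynomial $f$ of degree at most $p$ in each variable satisfies $\int\log(\|f\|_\infty/|f|)\le C$. In one variable this follows by factoring $f$ and using (8). In several variables, integrate one at a time, as in the proof of Lemma 5(ii). Applying the bound to $P(z,\cdot)$ and averaging over $z$ gives $\int(J^*-J_\zeta)\,d\zeta\le C$. The integrand is nonnegative, so Markov's inequality finishes the proof. ∎

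### 4.2 Paths through Regular Boxes

Since $r>0$, we have $\gamma<\infty$. Choose $\lambda<\Lambda$, $\theta'>\theta$, and $\eta\in(0,1)$ with
$$(1-\eta)\log(\lambda/\theta')>\gamma, \tag{9}$$
and put $k=\lfloor(1-\eta)L\rfloor$. By Lemma 4, w.h.p. and for every fixed $C$,
$$(Cm)^k=M^{1-\eta+o(1)},\qquad \max_B(M|B|+\ell_B)=M^{o(1)},\qquad\log M=e^{o(L)}. \tag{10}$$

Choose $\ell_0>n$ so large that $2\|w_j\|_\infty\le\theta'$ for $j\in\mathcal R$. Let $o_j$ be the oscillation of $w_j$ on $B(j)$. Applying (5) to a coordinate function gives $\sum_{x_j\in B}o_j\ge1$ in every regular box.

For a large constant $A_0$, write $[s]=s$ if $s\ge1/(A_0m)$ and $[s]=0$ otherwise. Then w.h.p.
$$\sum_{j\in\mathcal R}|B(j)|\,[o_j]\ge\frac12,\qquad \int q(x,y)\sum_{j\in\mathcal R}\big[|w_j(y)|\big]\,dy\ge\lambda\quad\text{for all }x, \tag{11}$$
and the second inequality holds even after any $k$ boxes are removed. To see this, use (7). By Lemma 4(i), the truncation costs at most $1/A_0$ in the first expression and $q_1/A_0$ in the second. Removing $k$ boxes costs at most $Ck\max|B|=o(1)$.

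A *path* is a sequence $\pi=(j_1,\dots,j_{k-1})$ in $\mathcal R$ whose members lie in distinct boxes. Its weight is
$$\varpi(\pi)=[o_{j_1}]\prod_{a=1}^{k-2}\big[|w_{j_{a+1}}(y_{j_a})|\big].$$
Let $\mathbb P_y$ and $\mathbb E_y$ denote probability and expectation given all the $x_i$. Summing successively over $j_{k-1},\dots,j_1$ and using (11), we obtain
$$\sum_\pi|B(j_1)|\,\mathbb E_y\varpi(\pi)\ge\lambda^{k-2}/2.$$

Nonzero weights lie between $(A_0m)^{-(k-1)}$ and $\theta'^{\,k-1}$. This range is covered by $O(\log M)$ dyadic intervals. Hence there is a number $W$, with $1\le W\le M^{1-\eta+o(1)}$, such that
$$\sum_\pi|B(j_1)|\,\mathbb P_y\big(\varpi(\pi)\ge\theta'^{\,k-1}/W\big)\ge\frac{cW(\lambda/\theta')^k}{\log M}. \tag{12}$$
We can choose $W$ as a function of the design and the local coordinates in boxes with $\ell_B\ge\ell_0$.

### 4.3 Closing the Paths

Call $j$ a *root* if $\ell_{B(j)}=n$, $j$ is the smallest index in its box, and $\|w_j\|_\infty\ge W$. Given the design, the local coordinates in boxes with $\ell_B=n$ are independent of everything used in (11) and (12).

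The total volume of root boxes is therefore, conditionally, a sum of independent variables bounded by $M^{-1+o(1)}$. By Lemmas 4(iv) and 5(i), its mean is at least $cv_n/W\ge M^{-1+\eta-o(1)}$. Chebyshev's inequality shows that w.h.p.
$$\sum_{j\ \rm root}|B(j)|\ge cv_n/W. \tag{13}$$
From now on, fix points $x_i$ for which (10)–(13) and Lemma 4(iv) hold.

For a root $j_0$ and a path $\pi$, call the cycle $(j_0,\pi)$ *heavy* if
$$y_{j_0}\in B(j_1),\qquad\varpi(\pi)\ge\theta'^{\,k-1}/W,\qquad|w_{j_0}(y_{j_{k-1}})|\ge W/2.$$
These three events are independent. The first has probability at least $q_0|B(j_1)|$. The third has probability at least $c|B(j_0)|$, because an element of $V$ has modulus at least half its supremum on a fixed fraction of the cube. By (9), (10), (12), and (13), the number $\mathcal N$ of heavy cycles satisfies
$$\mathbb E_y\mathcal N\ge\frac{c\,v_n(\lambda/\theta')^k}{\log M}\to\infty. \tag{14}$$

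Call a heavy cycle *isolated* if no other simple directed cycle of length at most $k$ shares a vertex with it. To show that most heavy cycles are isolated, condition on the $y_i$ at the vertices of one of them. Its vertices lie in distinct boxes, so the only edges between them are its own.

Define a *detour* to be a directed path of length at most $k$ that starts and ends on this cycle and has a nonempty interior of distinct vertices off the cycle. Its first interior vertex can be chosen in at most $k\max\ell_B$ ways, and this choice determines its starting vertex. By Lemma 4(i), each further interior step multiplies the expected count by at most $q_1m$. The last step has probability at most $kq_1\max|B|$. By (10), the expected number of detours is at most
$$\rho=M^{-\eta+o(1)}.$$

Any other simple cycle of length at most $k$ that meets ours is determined by a nonempty set of detours with disjoint interiors. Such detours occur independently. The conditional expected number of these cycles is therefore at most $\sum_{d\ge1}\rho^d/d!=e^\rho-1$.

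Vertex-disjoint cycles are heavy independently, so $\operatorname{Var}_y\mathcal N\le e^\rho\,\mathbb E_y\mathcal N$. Moreover, the expected number of heavy cycles that are not isolated is $o(\mathbb E_y\mathcal N)$. With (14), the number $\mathcal N'$ of isolated heavy cycles satisfies
$$\mathbb P_y\big(\mathcal N'\ge\tfrac12\mathbb E_y\mathcal N\big)\to1. \tag{15}$$

### 4.4 From Cycles to Eigenvalues

The event that $(j_0,\pi)$ is heavy and isolated involves $y_{j_0}$ only through the condition $y_{j_0}\in B(j_1)$. Condition on this event and on all other $y_i$. The local coordinate $\zeta$ of $y_{j_0}$ then has density at most $q_1/q_0$.

Only row $j_0$ of $\mathbf T$ depends on $\zeta$, so the coefficients of $D(z)$ belong to $V$. In (4), any nonzero permutation term that uses this row contains a cycle through $j_0$. By isolation, the coefficients of $z,\dots,z^{k-1}$ are constant in $\zeta$, and the coefficient of $z^k$ has oscillation
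$$\varpi(\pi)\,|w_{j_0}(y_{j_{k-1}})|\ge\theta'^{\,k-1}/2.$$

By Jensen's formula, $J(\theta)$ is the mean of $\log|D|$ over $|z|=1/\theta$. Put $t=\frac k3\log(\theta'/\theta)$. For large $M$ we have $\log(\theta'^{\,k-1}\theta^{-k}/4)\ge2t$. Lemma 6 then bounds the conditional probability of $J(\theta)\le t$ by $C/t$. Summing over cycles gives
$$\mathbb E_y\big[\mathcal N'\mathbf 1_{J(\theta)\le t}\big]\le(C/t)\,\mathbb E_y\mathcal N.$$
Together with (15), this yields $\mathbb P_y(J(\theta)\le t)\le o(1)+2C/t\to0$. Since $t\ge cL$, Theorem 1(a) follows. ∎

## 5. Convergence of the Leading Eigenvalues

We now prove Theorem 1(b) and Theorem 3. The minors in (4) are divided according to how many of their indices lie in irregular boxes. A fractional moment bounds the minors with many such indices, and cancellation bounds the rest. We then identify the limit of each coefficient.

Fix $R<1/r$. Choose $\lambda>\Lambda$, $\eta\in(0,1)$, and $\gamma'$ as in Lemma 4(iii), so that
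$$R\lambda e^{-(1-\eta)^2\gamma'}<1. \tag{16}$$
Take $u$ from Lemma 4(iii) and then $\tau$ from Lemma 5(ii). Put
$$\varepsilon=\min(1/m,e^{-\gamma'L}),\qquad\delta=(\log m)^{-2},\qquad\alpha=1-\delta,\qquad\beta=\frac{1-\eta}{L}.$$
Let $\mathcal I$ index the snapshots in irregular boxes, and let $b(S)=|S\cap\mathcal I|$. After discarding an event of arbitrarily small probability, we may assume that the quantities in Lemma 4(ii) are bounded by a constant.

### 5.1 Minors with Many Irregular Indices

Since $\varepsilon\le1/m$, we have $\delta^{-Np}=o(\varepsilon^{-\eta/2})$. Lemma 5(ii) and Markov's inequality therefore give, w.h.p.,
$$\sum_{j\in\mathcal I}|B(j)|\,\|w_j\|_\infty^\alpha\le\varepsilon^{1-\eta/2}. \tag{17}$$

Put $t=\varepsilon^{-(1-\eta)}$. Let $H_{ij}=t_j\,\mathbb E_y|T_{ij}|^\alpha$, where $t_j=t$ on $\mathcal I$ and $t_j=1$ elsewhere. By (17), the irregular columns contribute $o(1)$ to each row sum of $H$. By Hölder's inequality, (7), and Lemma 4(i), the other columns contribute at most
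$$(\Lambda+o(1))^\alpha(q_1m)^\delta=\Lambda+o(1).$$
The same estimates, with $q$ replaced by $q_1$, give $\sum_j\max_iH_{ij}\le C$. Hence $\operatorname{tr}H^l\le C(\Lambda+o(1))^{l-1}$ for all $l\ge1$.

Decomposing permutations into cycles and dropping the requirement that the cycles be disjoint, we find
$$\sum_S\lambda^{-|S|}\operatorname{per}H_S\le\exp\sum_{l\ge1}\frac{\operatorname{tr}H^l}{l\lambda^l}\le C.$$
The function $|\cdot|^\alpha$ is subadditive and the rows of $\mathbf T$ are independent. Therefore
$$\sum_{|S|=k}t^{b(S)}\,\mathbb E_y|\det\mathbf T_S|^\alpha\le C\lambda^k. \tag{18}$$
Finally, $t^{-\beta}\le e^{-(1-\eta)^2\gamma'}$ and $\alpha\to1$. By (16) and (18), for large $M$,
$$\mathbb E_y\Big(\sum_{S:\,b(S)>\beta|S|}R^{|S|}|\det\mathbf T_S|\Big)^\alpha\le C. \tag{19}$$

### 5.2 Minors with Few Irregular Indices

Put $a_B=M|B|+\sqrt{Mm|B|}$ and $s_j=a_{B(j)}\|w_j\|_\infty$. Then
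$$\|w_j\|_{L^1(\Omega)}\le s_j/M,\qquad\|w_j\|_{L^2(\Omega)}\le s_j/\sqrt{Mm}.$$
By (6) and Lemma 4(ii), $\sum_{j\notin\mathcal I}s_j^2\le CM$, and hence $\sum_{j\notin\mathcal I}s_j\le CM$.

By Lemma 5(ii) and the Cauchy–Schwarz inequality, the expectation of $\sum_{j\in\mathcal I}s_j^\alpha$ given the design is at most
$$C\delta^{-Np}\sum_B(1+a_B)u^{\ell_B}\le C\delta^{-Np}\Big(\#\mathcal B+MZ(u)+\sqrt{Mm\,\#\mathcal B\,Z(u)}\Big)=o(M).$$
Thus w.h.p. $\sum_{j\in\mathcal I}s_j\le M^{1/\alpha}\le M^{1+2\delta}$.

On $\mathcal I$ define $s_j'=M^{-2\delta}s_j$ and $s_j''=M^{-1/2}s_j'$, and elsewhere let $s_j'=s_j''=s_j$. Then
$$\sum_js_j'\le CM,\qquad\sum_j(s_j'')^2\le CM. \tag{20}$$
Note that $M^\beta=m^{1-\eta}$, so $M^{2\delta\beta}$ is bounded. If $|S|=k$, $b(S)\le\beta k$, and $A\subset S$, it follows that
$$\prod_Ss_j\le C^k\prod_Ss_j'\le C^kM^{\beta k/2}\prod_As_j''\prod_{S\setminus A}s_j'. \tag{21}$$

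Let $F$ be the sum of $\det\mathbf T_S$ over these sets $S$, and let $\mathbb E_i$ integrate out $y_i$. The Hoeffding decomposition of $F$ is $F=\sum_AF_A$, where
$$F_A=\prod_{i\in A}(1-\mathbb E_i)\sum_{S\supset A}G_{A,S},\qquad G_{A,S}=\Big(\prod_{i\in S\setminus A}\mathbb E_i\Big)\det\mathbf T_S.$$
The $F_A$ are orthogonal in $L^2(\mathbb P_y)$. With $a=|A|$, the operator $\prod_{i\in A}(1-\mathbb E_i)$ has norm at most $1$ on $L^2(\mathbb P_y)$ and at most $2^a$ on $L^1(\mathbb P_y)$.

Put $d=k-a$. The function $G_{A,S}$ is a determinant in which $d$ rows have been replaced by their means. Laplace expansion along the rows $A$ writes it as a sum of at most $2^k$ signed products. Each product contains a random minor, with columns $S'$, and a minor of means, with columns $S\setminus S'$.

By Hadamard's inequality, the minor of means has modulus at most $d^{d/2}\prod_{S\setminus S'}(q_1s_j/M)$. The random minor has $L^1$ norm at most $a!\prod_{S'}(q_1s_j/M)$. By Andréief's identity and Hadamard's inequality, its squared $L^2$ norm is at most
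$$q_1^a\,a!\,\det[\langle w_i,w_j\rangle]_{i,j\in S'}\le q_1^a\,a!\prod_{S'}\frac{s_j^2}{Mm}.$$
Consequently,
$$\|G_{A,S}\|_1\le\frac{C^k\,a!\,d^{d/2}}{M^k}\prod_Ss_j,\qquad\|G_{A,S}\|_2\le\frac{C^k\sqrt{a!}\,d^{d/2}}{(Mm)^{a/2}M^d}\prod_Ss_j.$$

Let $F^{(a)}=\sum_{|A|=a}F_A$. In $L^1$ we sum over $S$ and its at most $2^k$ subsets. In $L^2$ we use the triangle inequality over $S\setminus A$ and orthogonality over $A$. In both cases we apply (20), (21), the bound $d^d\le e^dd!$, and the inequality $\sum_{|S|=l}\prod_Sz_j\le(\sum_j z_j)^l/l!$ for $z_j\ge0$. The result is
$$\|F^{(a)}\|_1\le\frac{C^k}{\sqrt{(k-a)!}},\qquad\|F^{(a)}\|_2\le C^kM^{\beta k/2}m^{-a/2}. \tag{22}$$

Use the first bound when $a\le(1-\eta/2)k$ and the second otherwise. This gives
$$\mathbb E_y|F|\le(k+1)C^k\Big((\lceil\eta k/2\rceil!)^{-1/2}+m^{-\eta k/4}\Big).$$
After multiplication by $R^k$, the right side is summable in $k$, uniformly for large $M$. Together with (19), this shows that $\sup_{|z|\le R}|D(z)|$ is bounded in probability.

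### 5.3 Identifying the Limit

Fix $k$. Since $t\to\infty$, (18) shows that the sets with $b(S)\ge1$ contribute $o(1)$, in probability, to the $k$-th coefficient in (4).

For the sets with $b(S)=0$, the proof of (22) applies with $\beta=0$. All components with $a\ge1$ therefore tend to zero. By multilinearity in the columns, the remaining component is
$$F^{(0)}=\frac1{k!}\int_{\Omega^k}\sum_{j_1,\dots,j_k\notin\mathcal I}\ \prod_{b=1}^kw_{j_b}(y^b)\,\det\big[q(x_{j_a},y^b)\big]_{a,b}\,dy^1\cdots dy^k.$$
Repeated indices contribute zero.

In a nonzero term, $x_{j_a}$ and $y^a$ share a box. The function $q$ is uniformly continuous and $\sum_{j\notin\mathcal I}|w_j|\le C$. We may thus replace $x_{j_a}$ by $y^a$ at a total cost of $o(1)$. By (5), $\sum_{j\notin\mathcal I}w_j$ is the indicator function of the regular boxes, whose volume tends to one. Hence the $k$-th coefficient of $D$ tends in probability to that of (1).

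Convergence of the coefficients, boundedness on $|z|\le R$, and Cauchy's estimates give uniform convergence in probability on smaller discs. Since $R<1/r$ was arbitrary, Theorem 1(b) follows. ∎

For Theorem 3, define $w_j$ using the truncated inverse. Then (4) still holds, and (6) holds in every nonempty box. The argument of Sec. 5.2 applies with $\mathcal I=\emptyset$ and any $R$, and does not need Lemma 5. The truncation leaves regular boxes unchanged, so $\sum_jw_j$ is bounded and equals one outside a set of vanishing volume. The calculation above identifies the limit as $D_\infty$, and Hurwitz's theorem completes the proof. ∎

## 6. Two Examples

### 6.1 A Diffusion with a Double Well Potential

The reflecting double well diffusion of [1], observed at a fixed time step $\Delta t$ with nonzero noise, has a continuous, positive transition density. After rescaling the interval, Corollary 2 applies to it for every degree.

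For linear elements, $\kappa=1+3(2\zeta-1)(2\xi-1)$. The variable $|(2\zeta-1)(2\xi-1)|$ has density $-\log s$ on $(0,1)$, so
$$\Lambda=1+\int_{1/3}^1(3s-1)(-\log s)\,ds=1+\frac{\log3}{6}\approx1.183.$$
On uniform boxes with $m\sim\gamma\log M/\log\log M$, the outermost erroneous eigenvalues have limiting modulus $\Lambda e^{-\gamma}$. Their continuous time growth rate is $(\log\Lambda-\gamma)/\Delta t$, which is positive when $\gamma<\log\Lambda\approx0.168$. This rate depends on neither the potential nor the noise level.

### 6.2 A Redundant Dictionary on a Line

The appendix of [1] studies an ambient dictionary restricted to the diagonal of a square, and finds that redundancy does no harm in the large data limit. Dictionary (R) shows that an ambient dictionary can carry a large cost in data.

Take $m\sim(\log M)^{100}$ and any process on the interval that satisfies the assumptions of Sec. 2.1. With the intrinsic linear elements (U), EDMD is consistent. With (R), and the same data, $\gamma=0$ and the spectral radius tends to $1+\frac16\log3$. The segment clips the corners of some squares, so boxes with exactly two snapshots occupy a volume of order $m^{-2}$. Under (U), that volume is exponentially small in $m$.

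## 7. Conclusions

We have determined how far the large data theorem of [1] extends to simultaneous refinement of discontinuous elements, for linear elements and for one dimensional state spaces. The outer radius of the erroneous spectrum is $\Lambda e^{-\gamma}$. The first factor measures the signed weights of well sampled boxes. The second measures the rarity of exactly determined boxes, spread over a cycle of about $\log M/\log m$ steps.

For $N\ge2$ and $p\ge2$, we prove only the lower bound for the untruncated method. The one missing ingredient for the matching upper bound is Lemma 5(ii). We have not treated nonuniform sampling, curved manifolds, or subdivision rules that also count the $y_i$, and we make no claim about the fate of true eigenvalues inside the critical circle. The asymptotics involve $\log\log M$ and may set in slowly, so they do not conflict with the computations reported in [1]. They do show that truncating small singular values has a role beyond uniqueness: on uniform and subdivided boxes, it restores consistency as soon as the number of snapshots per box tends to infinity.

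## Appendix A. Occupancy Estimates

Here we prove Lemma 4.

**Part (i).** For (U) and (R) we have $|B|\le m/M$, and for (S) we have $\ell_B\le m$. This gives the first assertion. The second follows from Chernoff's bound and a union bound. For (S), apply these to one dyadic level whose mean occupancy is a large multiple of $m+\log M$. W.h.p. every cube on that level is split.

**Part (ii).** For (U) and (R), use $\#\mathcal B\le2M/m$ and $\mathbb E(1+\ell_B)^{-1}\le1/(M|B|)$.

For (S), label each dyadic level by its mean occupancy $\mu$. A cube on that level is split with probability at most $\min(1,(e\mu/m)^m)$. Multiplying by $M/\mu$ and summing over levels gives $\mathbb E\#\mathcal B\le CM/m$.

The expected contribution of one level to the second quantity in (ii) is $\mathbb E[(\mu+m)(1+\ell_B)^{-1}\mathbf 1_{B\in\mathcal B}]$, where $B$ is any cube on that level. There are three cases.

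* If $\mu\ge4m$, then $B\in\mathcal B$ requires $\ell_B\le\mu/4$. The contribution is at most $2\mu e^{-\mu/4}$.
* If $\mu\le2^{-N-3}m$, the parent must be split. The contribution is at most $2m(e2^N\mu/m)^m$.
* Each of the boundedly many remaining levels contributes at most $(\mu+m)/\mu\le C$.

The sum of these contributions is bounded.

**Parts (iii) and (iv).** If $\gamma<\infty$, Table 1 gives $(\log m)^2=O(\log M)$. Hence $L\ge c\sqrt{\log M}$ and $m=M^{o(1)}$.

For (iii), we bound $\mathbb EZ(u)$ and apply Markov's inequality. For (iv), we bound $v_n$ below by the contribution of a deterministic family of disjoint boxes, each of volume $O(m/M)$. Moving one sample changes this contribution by $O(m/M)$. By the Efron–Stein inequality, its variance is $O(m^2/M)=M^{-1+o(1)}$. It therefore suffices to show that its mean is at least $e^{-(\gamma+o(1))L}$, which is $M^{-o(1)}$.

*Uniform boxes.* Here $m=\gamma_ML$ and $\mathbb EZ(u)\le e^{-(1-u)m}$. Taking $u$ small proves (iii). When $\gamma<\infty$, we have $\mathbb P(\ell_B=n)=e^{-(1+o(1))m}$, which proves (iv).

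*Subdivided boxes.* Here $I_Mm=\gamma_ML$. Consider a dyadic cube $B$ whose parent has mean occupancy $sm$ and actual occupancy $\ell'$. Put $\nu_u=\nu+2^{-N}u$. If $B\in\mathcal B$, then $\ell'>m$. Thus, for $h\ge1$,
$$\mathbb E[u^{\ell_B}\mathbf 1_{B\in\mathcal B}]\le h^{-m}\,\mathbb E[u^{\ell_B}h^{\ell'}]\le h^{-m}e^{sm(\nu_uh-1)}.$$
With $h=\max(1,1/(\nu_us))$, the right side is $e^{-mI_u(s)}$, where $I_u$ is the function in (3) with $\nu$ replaced by $\nu_u$.

The values of $s$ belong to the progression $\{2^{Nj}M/m\}$. Uniformly for $u\le1/2$, the function $I_u$ grows linearly at infinity and like $\log(1/s)$ at zero. Summing over levels gives
$$\mathbb EZ(u)\le C\exp\Big(-(m-1)\min_jI_u(2^{Nj}M/m)\Big).$$
As $u\to0$, $I_u\to I$ locally uniformly, so the minimum tends to $I_M$ uniformly in $M/m$. This proves (iii).

For (iv), use the level that attains $I_M$. It has $s\asymp1$, and it exists because $M/m\to\infty$. A cube on this level is a final box if it contains exactly $n$ points and its siblings together contain more than $m$. The first event has probability $e^{-((1-\nu)s+o(1))m}$. Given that event, the sibling count is binomial with mean $(\nu s+o(1))m$. Since $m=O(\log M)$, Stirling's formula shows that this count exceeds $m$ with probability
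$$\exp\big(-m\,[(\nu s-1-\log(\nu s))\mathbf 1_{\nu s<1}+o(1)]\big).$$
The product of the two probabilities is $e^{-(I_M+o(1))m}$, as required.

*The redundant dictionary.* Here $m^{-2}=e^{-\gamma_ML}$. In units of $1/Q$, the endpoints of the boxes are the integers $0,\dots,Q$ and the numbers $j/a_*$ for $1\le j\le a_*Q$. Each unit interval contains at most one of the latter. The box lengths $t$ are thus $1$, $\{j/a_*\}$, and $1-\{j/a_*\}$, where braces denote the fractional part.

Koksma's inequality and the discrepancy bound for the golden ratio [21, Ch. 2] state that, for $f$ of total variation $\mathrm{TV}(f)$,
$$\sum_{j\le a_*Q}f(\{j/a_*\})=\lfloor a_*Q\rfloor\int_0^1f+O\big(\mathrm{TV}(f)\log Q\big).$$
Apply this to $f(t)=te^{-mt/2}$ and its reflection. We obtain
$$\mathbb EZ(1/2)\le Cm^{-2}+\frac{C\log Q}{mQ}.$$
This is always $o(1/m)$, which proves (iii) when $\gamma=\infty$. It is $O(m^{-2})$ when $\gamma<\infty$, which proves (iii) in the remaining case.

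Finally, when $\gamma<\infty$, the same formula gives at least $cQ/m$ boxes with $1/m\le t\le2/m$. Each has volume between $1/M$ and $2/M$, and contains exactly two points with probability at least $c$. Their expected contribution to $v_2$ is at least $cm^{-2}$, which proves (iv). ∎
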